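\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\KE}{\textsc{Kidney Exchange}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\caveat}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathcal B}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}

\title{Parameterized Algorithms for Kidney Exchange\\ with Few Exact or Noisy Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kidney exchange program is modelled by a directed compatibility graph on $n$ vertices. The \KE{} problem asks whether $t$ recipients can be covered by disjoint cycles of length at most $\ell_c$ and altruist-initiated chains of length at most $\ell_p$. We study this problem, for arbitrary $\ell_c$ and $\ell_p$, on pools with few kinds of participants. (1) Parameterized by the number $\theta$ of vertex types, it can be solved in time $\theta^{O(\theta)}n^{O(1)}$, where earlier algorithms for it were at least doubly exponential in $\theta$. The proof combines a normal form for long chains with a recent algorithm for mixed-integer programs. (2) It admits a polynomial kernel in $\theta$ and a compression to $O(\theta^2\log\theta)$ bits. The exponent $2$ is optimal unless \caveat. (3) Types remain useful under adversarial crossmatch failures, up to a threshold of one quarter. Suppose we are given a partition into $\kappa$ classes in which every donor and every recipient is incompatible with at most an $\eps$ fraction of each otherwise compatible class. For every fixed $\eps<1/4$, the problem can be decided in time $2^{2^{O(\kappa)}}n^{O(1)}$. For every fixed $\eps>1/4$, it is \NP-complete already for $\kappa=9$ and $\ell_c=3$.
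\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing donor whose kidney they cannot accept. A kidney exchange program pools such pairs and arranges transplants among them. In a \emph{cycle}, each donor gives to the recipient of the next pair. A \emph{chain} works in the same way, but it is started by an altruistic donor and need not close. The operations of a cycle take place together, so cycles must be short. A chain can be carried out over time and may be much longer.

Finding the best collection of cycles and chains is \NP-hard~\cite{ABS07}. Compatibility graphs are not arbitrary, however, since compatibility is largely governed by a few medical characteristics. The usual way to express this is the number $\theta$ of \emph{vertex types}, that is, of classes of vertices with identical neighborhoods. This parameter has had two shortcomings. First, the algorithms for it are so slow that they beat exhaustive search only when $\theta$ is at most logarithmic in the pool size. Second, it is fragile. Tissue incompatibility, detected by a crossmatch test, removes individual arcs, and removing one arc per recipient can make all types distinct.

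We address both. A pool with $\theta$ types turns out to be about as easy to solve, and to compress, as a pool with $\theta$ \emph{vertices}. We also determine the rate of crossmatch failures at which type structure stops helping.

\subsection{Related Work}

Roth, S\"onmez and \"Unver~\cite{RSU07} analyzed pools in which compatibility between different pairs depends on types alone. Ashlagi and Roth~\cite{AR14} studied large blood-type pools with independent random crossmatch failures. Dickerson et al.~\cite{DKPS17} proposed describing compatibility graphs by a few types or attributes. Xiao and Wang~\cite{XW18} gave an $O(2^nn^3)$ time algorithm, and an \FPT{} algorithm in $\theta$ for unrestricted lengths.

Our starting point is the work of Maiti and Dey~\cite{MD22}. They proved that \KE{} is \FPT{} in $\theta$ when $\ell_p\le\ell_c$, by cutting long chains into short chains and cycles. They asked whether this assumption can be dropped and whether their running times can be improved. H\'ebert-Johnson et al.~\cite{HLSS24} removed the assumption. To the best of our knowledge, the bounds stated in this literature are at least doubly exponential in $\theta$, and no polynomial kernel in $\theta$ has been given. Later work has concentrated on the parameter $t$ and on width parameters~\cite{BBDS25,TX26}.

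General integer programming tools go part of the way. When $\ell_p\le\ell_c$, the program of~\cite{MD22} has $\theta$ rows and small entries, so the algorithm of Eisenbrand and Weismantel~\cite{EW20} solves it in time $\theta^{O(\theta)}n^{O(1)}$. This does not cover short cycles together with long chains, where the entries are as large as $\ell_p$. One can instead model each chain as a flow and use the high-multiplicity framework of Knop et al.~\cite{KKLMO19}, but their bound then has an exponent at least cubic in $\theta$. Programs with $d$ rows of small entries and arbitrary polyhedral constraints on the row values were solved with exponent $O(d^2)$ by Dadush et al.~\cite{DLRV23}. Jansen, Ohnesorge and Schumacher~\cite{JOS26} recently reduced the exponent to $O(d)$; see also Dhar, Randolph and W\k{e}grzycki~\cite{DRW26}. Our task is to express any number of chains, of any length, with only $O(\theta)$ such rows.

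\subsection{Contribution}

In all our algorithms, $\ell_p$ and $\ell_c$ are part of the input and are unrestricted.

We solve \KE{} in time $\theta^{O(\theta)}n^{O(1)}$ [Theorem~\ref{thm:main}]. The new ingredient is a normal form for collections of long chains [Lemma~\ref{lem:normal}], after which we apply~\cite{JOS26}. The method also gives time $\rho^{O(\rho^2)}n^{O(1)}$, where $\rho$ is the number of distinct in-neighborhoods or the number of distinct out-neighborhoods [Corollary~\ref{cor:attr}]. This parameter can be exponentially smaller than $\theta$.

We then allow every participant to be incompatible with an arbitrary $\eps$ fraction of each otherwise compatible class, the $\kappa$ classes being given. For fixed $\eps<1/4$, the problem is \FPT{} in $\kappa$, with doubly exponential dependence. If moreover every class has at least $c_\eps\kappa^8$ vertices, then the failures do not change the optimum at all, and the dependence is $\kappa^{O(\kappa)}$ [Theorem~\ref{thm:noisy}]. For fixed $\eps>1/4$, the problem is \NP-complete with nine classes [Theorem~\ref{thm:hard}].

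Finally, we give a polynomial kernel in $\theta$ and a compression to $O(\theta^2\log\theta)$ bits, and we observe that $O(\theta^{2-\delta})$ bits do not suffice unless \caveat{} [Theorem~\ref{thm:kernel}].

Since~\cite{JOS26} is a recent preprint, Appendix~\ref{app} proves a slightly weaker version of the result that we take from it. With that version, all our theorems hold with one more logarithmic factor in the exponents of the running times and in the size of the compression.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. The length $|W|$ of a walk $W$ is its number of arcs.

\begin{definition}[\KE]
The input is a loopless directed graph $G=(V,E)$ on $n$ vertices, a set $\BB\subseteq V$ of altruistic vertices with no incoming arcs, and integers $\ell_p,\ell_c,t\le n$. A \emph{solution} is a family of vertex-disjoint cycles of length at most $\ell_c$ and paths of length at most $\ell_p$ that start in $\BB$. The question is whether some solution covers at least $t$ vertices of $V\setminus\BB$.
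\end{definition}

\subsection{Graph Theoretic Terminologies}

Vertices have the same \emph{type} if their in-neighborhoods agree and their out-neighborhoods agree. We split each type into its altruistic and non-altruistic part, which at most doubles the number $\theta$ of types. We assume $\theta\ge2$.

A \emph{type graph} is a directed graph $H$ on $[\theta]$, possibly with loops, with a set of \emph{roots} that have no incoming arcs. A \emph{type instance} consists of $H$ and numbers $n_1,\dots,n_\theta,\ell_p,\ell_c,t$ written in binary. It stands for the graph with $n_i$ copies of each $i$, in which two distinct copies are joined whenever their originals are, and the copies of roots are altruistic. A \KE{} instance with $\theta$ types can be put in this form in polynomial time.

A \emph{chain} of $H$ is a walk of length at most $\ell_p$ that starts at a root. A \emph{trading cycle} of $H$ is a closed walk of length between $2$ and $\ell_c$. The \emph{count vector} $\chi(W)\in\ZZ^\theta$ records how often $W$ visits each vertex, the start and end of a closed walk being one visit. A vector $y$ is \emph{realizable} if it is a sum of count vectors of chains and trading cycles. By assigning distinct copies to distinct visits, we see that a type instance is a \textsc{yes} instance if and only if some realizable $y$ satisfies
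\begin{equation}\label{eq:target}
y_i\le n_i\quad(i\in[\theta]),\qquad\sum_{i\text{ not a root}}y_i\ge t .
\end{equation}

A \emph{circuit} is a closed walk of positive length that repeats no vertex. Loops are circuits, and circuits are not subject to the bound $\ell_c$. If a circuit $C$ shares a vertex with a walk $W$, we can \emph{insert} $C$ there and obtain a walk with the same start and with count vector $\chi(W)+\chi(C)$.

\begin{definition}[Noisy types]
Let $V_1,\dots,V_\kappa$ partition $V$ into classes, each contained in $\BB$ or disjoint from it. The partition is \emph{$\eps$-noisy} if every ordered pair $(i,j)$, including $i=j$, satisfies one of the following.
\begin{itemize}
\item There is no arc from $V_i$ to $V_j$.
\item Every vertex of $V_i$ has at least $(1-\eps)|V_j|$ out-neighbors in $V_j$, and every vertex of $V_j$ has at least $(1-\eps)|V_i|$ in-neighbors in $V_i$. We then call the pair \emph{dense}.
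\end{itemize}
\end{definition}

The partition into types is $0$-noisy. For $\eps>0$, a graph with a constant number of noisy classes can have $n$ types.

\subsection{Parameterized Complexity}

A problem is \FPT{} in a parameter $k$ if it is solvable in time $f(k)n^{O(1)}$ for a computable $f$. A \emph{compression} is a polynomial time map to an equivalent instance of some fixed problem, of size bounded by a function of $k$. A \emph{polynomial kernel} is a compression into the same problem, of size $k^{O(1)}$.

We use three standard pigeonhole facts. Part (b) is the support bound of Eisenbrand and Shmonin~\cite{ES06}, and part (c) is a form of Siegel's lemma. A \emph{relation} on a list of vectors is an integer linear combination that equals zero and has a nonzero coefficient.

\begin{lemma}\label{lem:pigeon}
For integers $d,\Delta\ge1$ there is $h=h(d,\Delta)=O(d\log(2d\Delta))$ such that the following hold for vectors in $\{-\Delta,\dots,\Delta\}^d$.
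\begin{enumerate}
\item[(a)] Any $h$ of them have a relation with coefficients in $\{-1,0,1\}$.
\item[(b)] Any nonnegative integer combination of them equals a nonnegative integer combination of fewer than $h$ of the same vectors.
\item[(c)] Any $2d$ of them have a relation with coefficients of absolute value at most $2d\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the least positive integer with $2^h>(h\Delta+1)^d$. Then two subsets of any $h$ vectors have equal sums, which gives (a). For (b), while $h$ vectors are in use, take a relation from (a), signed so that some coefficient is $-1$, and add it repeatedly until a vector drops out. For (c), the $(2d\Delta+1)^{2d}$ combinations with coefficients in $\{0,\dots,2d\Delta\}$ take at most $(4d^2\Delta^2+1)^d$ values, so two of them coincide.
\end{proof}

The next lemma is the feasibility case of~\cite[Theorem~1.2]{JOS26}.

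\begin{lemma}[\cite{JOS26}]\label{lem:ip}
Let $A$ be an integer $d\times m$ matrix with entries of absolute value at most $\Delta\ge1$, and let $P\subseteq\RR^{d+q}$ be an explicitly given rational polyhedron. Whether there are $x\in\ZZ_{\ge0}^m$ and $w\in\RR^q$ with $(Ax,w)\in P$ can be decided in time $(d\Delta)^{O(d)}$ times a polynomial in the input length.
\end{lemma}

\section{Results}

\subsection{\FPT{} Algorithms}

We start with exact types. Fix a type graph $H$ and write $\ell=\ell_p$. A long chain is a short walk with many circuits inserted. We would like to choose the short walks and the circuits separately, and keep only $O(\theta)$ counters to ensure that they can be put together. The next definition describes what is counted.

\begin{definition}[Frame]
A \emph{slot} $s$ consists of a nonempty set $R_s\subseteq[\theta]$ and a number $c_s\in[\theta]$. A circuit \emph{fits} $s$ if it has length $c_s$ and meets $R_s$. A \emph{frame} consists of a list of \emph{shared} slots and of $k\le2\theta$ lists $S_1,\dots,S_k$ of \emph{private} slots. It has at most $9\theta$ slots in total, and those sets $R_s$ that have more than one element are pairwise equal or disjoint.
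\end{definition}

Different list entries count as different slots. The frames can be enumerated in time $\theta^{O(\theta)}$: choose a partition of $[\theta]$, and then choose for each slot a block or a singleton, a length, and a list.

\begin{lemma}[Normal form]\label{lem:normal}
There is a fixed polynomial $D=D(\theta)$ with the following property. Call a chain of length at most $D$ a \emph{skeleton}. Every multiset of chains can be replaced by one with the same total count vector that, for some frame, consists of:
\begin{enumerate}
\item[(i)] any number of skeletons;
\item[(ii)] for each shared slot $s$, any number of chains, each obtained from a skeleton that visits all of $R_s$ by inserting $\lfloor\ell/c_s\rfloor-e$ circuits that fit $s$, where $0\le e\le D$ may depend on the chain;
\item[(iii)] for each $j\in[k]$, exactly one chain, obtained from a skeleton that visits all of $\bigcup_{s\in S_j}R_s$ by inserting circuits that each fit a slot of $S_j$.
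\end{enumerate}
\end{lemma}

\begin{proof}
Cut a chain at its first visit to each vertex. This gives at most $\theta$ pieces. Delete circuits from each piece until it is a path. What remains is a walk of length at most $\theta^2$ that has the same start and visits the same vertices. So we can represent chain $j$ by such a walk $W_j$ together with $m_{jC}$ copies of each circuit $C$, where every circuit used lies inside the vertex set of $W_j$. By Lemma~\ref{lem:pigeon}(b), we may assume that each chain uses fewer than $h(\theta,1)$ distinct circuits.

To record unused length, add a dummy item $\bot$ with $|\bot|=1$ and $\chi(\bot)=0$, and choose $m_{j\bot}\ge0$ so that
\begin{equation}\label{eq:length}
|W_j|+\sum_C m_{jC}|C|=\ell,
\end{equation}
where the sum is over the circuits and $\bot$. Call a pair $(j,C)$ \emph{heavy} if $m_{jC}\ge4\theta^4$.

\medskip\noindent\textbf{Step 1: few chains have two heavy pairs.}
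This exchange argument is in the spirit of the sparsification of~\cite{JKV20}. In each chain $j$ that has a heavy pair, designate one, $(j,C_j)$. Every other heavy pair $(j,C)$ defines a \emph{move}: add $|C_j|$ to $m_{jC}$ and subtract $|C|$ from $m_{jC_j}$. The move preserves~\eqref{eq:length} and changes the total count vector by
\[
|C_j|\chi(C)-|C|\chi(C_j)\in\{-\theta,\dots,\theta\}^\theta .
\]
Suppose there are $2\theta$ moves. By Lemma~\ref{lem:pigeon}(c), some nontrivial integer combination of them, with coefficients of absolute value at most $2\theta^2$, preserves the total count vector. It changes only heavy multiplicities, each by at most $2\theta\cdot2\theta^2\cdot\theta=4\theta^4$, so it keeps them nonnegative. It changes at least one, because each undesignated pair belongs to only one move. By~\eqref{eq:length}, it therefore decreases at least one. Apply it repeatedly until some pair ceases to be heavy, and then start the step again. The number of heavy pairs drops each time, so we end with fewer than $2\theta$ moves.

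Now fewer than $2\theta$ chains have two or more heavy pairs, and these chains have fewer than $4\theta$ heavy pairs in total. In every chain $j$, insert into $W_j$ all copies of the circuits that are not heavy. We still have $|W_j|=\theta^{O(1)}$. Give each chain with two or more heavy pairs a private list, containing a slot $(\{v\},|C|)$ with $v\in C$ for each of its heavy circuits $C$. These chains have form (iii). Any other chain without a heavy circuit has form (i).

Each remaining chain consists of a walk $W$ and $m$ copies of one circuit $C$, and has unused length less than $4\theta^4$. We call such chains \emph{pure}. With $c=|C|$, equation~\eqref{eq:length} gives $m=\lfloor\ell/c\rfloor-e$ for some $0\le e\le|W|+4\theta^4$. The \emph{kind} of the chain is $(W,C,e)$. Its count vector is
\[
b+\lfloor\ell/c\rfloor\chi(C),\qquad\text{where }b=\chi(W)-e\chi(C)\text{ and }\|b\|_\infty=\theta^{O(1)} .
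\]

\medskip\noindent\textbf{Step 2: few kinds are frequent.}
Associate with each kind a vector made of $\theta+1$ blocks of $\theta$ coordinates. Block $0$ is $b$, block $c$ is $\chi(C)$, and the other blocks are zero. The count vector is the image of this vector under a linear map that is the same for all kinds. By Lemma~\ref{lem:pigeon}(b), we may thus assume that only $\theta^{O(1)}$ kinds occur.

Next, $c$ chains of one kind have total count vector
\[
b'+\ell\chi(C),\qquad\text{where }b'=cb-(\ell\bmod c)\chi(C).
\]
The entries of $(b',\chi(C))\in\ZZ^{2\theta}$ are bounded in absolute value by some $\Delta_1=\theta^{O(1)}$. Call a kind \emph{frequent} if at least $4\theta^2\Delta_1$ chains have it. Suppose $4\theta$ kinds are frequent, with circuit lengths $c_1,\dots,c_{4\theta}$. Lemma~\ref{lem:pigeon}(c) gives a relation on their vectors $(b',\chi(C))$ with coefficients $|\alpha_i|\le4\theta\Delta_1$, and we may assume that some $\alpha_i$ is negative. Change the number of chains of the $i$th kind by $\alpha_ic_i$, for all $i$. This preserves the total count vector and keeps these numbers nonnegative. Repeat until some kind ceases to be frequent.

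Continuing in this way, we reach fewer than $4\theta$ frequent kinds. Give each of them a shared slot $(\{v\},|C|)$ with $v\in C$. Their chains have form (ii). The number of other pure chains is at most some $N=\theta^{O(1)}$.

\medskip\noindent\textbf{Step 3: the other pure chains need only $\theta$ slots.}
Those with $m\le N\theta$ have length $\theta^{O(1)}$ and form (i). Consider the rest, where chain $j$ has $m_j>N\theta$ copies of a circuit $C_j$. Take the connected components of the union of these circuits.

For every two chains $i,j$ whose circuits lie in the same component, move $|C_j|$ copies of $C_i$ from $i$ to $j$, and move $|C_i|$ copies of $C_j$ from $j$ to $i$. No length changes, and neither does the total count vector. Chain $j$ gives away at most $N\theta$ copies of $C_j$, so it keeps at least one. It now holds a copy of every circuit $C_i$ in its component $K$.

Since $K$ is connected, we can insert into $W_j$, in a suitable order, one copy of $C_j$ and then all the copies that chain $j$ received. The resulting walk visits all of $K$ and has length $\theta^{O(1)}$. The rest of the chain consists of $\lfloor\ell/|C_j|\rfloor-e'$ copies of $C_j$, with $0\le e'\le e+N\theta+1$. So the chain has form (ii) for the shared slot $(V(K),|C_j|)$. As $|C_j|\le|V(K)|$, the number of distinct slots needed is at most $\sum_K|V(K)|\le\theta$.

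We have used at most $4\theta+4\theta+\theta$ slots, and their sets are singletons or vertex sets of components. Every bound written as $\theta^{O(1)}$ depends on $\theta$ alone, and we take $D$ to be a polynomial exceeding all of them.
\end{proof}

We now turn the normal form into an integer program with $O(\theta)$ rows. We allow arbitrary linear side constraints on $y$, since we need them for Corollary~\ref{cor:attr}.

\begin{theorem}\label{thm:main}
Let a type graph on $\theta$ vertices, bounds $\ell_p,\ell_c$ in binary, and a rational polyhedron $P\subseteq\RR^{\theta+q}$ be given explicitly. Whether $(y,w)\in P$ for some realizable $y$ and some $w\in\RR^q$ can be decided in time $\theta^{O(\theta)}$ times a polynomial in the input length. In particular, \KE{} can be solved in time $\theta^{O(\theta)}(\log n)^{O(1)}+n^{O(1)}$.
\end{theorem}

\begin{proof}
A trading cycle longer than $2\theta$ visits some vertex three times, so it splits there into three closed walks. One of them has length at least $2$, and the other two together form a closed walk of length at least $2$. Hence trading cycles of length at most $2\theta$ suffice.

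For each frame we build a matrix $A$. It has $\theta$ rows for the vector $y$, a row $f_s$ for each slot, a row $g_s$ for each shared slot, and rows $a_j$ and $l_j$ for each $j\in[k]$. Its columns are as follows, with all unlisted entries zero.
\begin{enumerate}
\item For each skeleton, and each trading cycle of length at most $2\theta$, a column whose $y$ part is its count vector.
\item For each slot $s$ and each circuit $C$ that fits $s$, a column with $y=\chi(C)$ and $f_s=1$.
\item For each shared slot $s$, each skeleton $W$ visiting all of $R_s$, and each integer $e$ with
\[
0\le e\le\min\{D,\lfloor\ell/c_s\rfloor\},\qquad|W|+c_s(\lfloor\ell/c_s\rfloor-e)\le\ell,
\]
a column with $y=\chi(W)$, $f_s=e$ and $g_s=1$.
\item For each $j\in[k]$ and each skeleton $W$ visiting all of $\bigcup_{s\in S_j}R_s$, a column with $y=\chi(W)$, $a_j=1$ and $l_j=|W|$.
\end{enumerate}
We ask for a nonnegative integer vector $x$ and a real vector $w$ such that $Ax=(y,f,g,a,l)$ satisfies $(y,w)\in P$ and
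\begin{align}
&f_s=\lfloor\ell/c_s\rfloor\,g_s&&\text{for every shared slot }s,\label{eq:shared}\\
&a_j=1,\qquad l_j+\sum_{s\in S_j}c_sf_s\le\ell&&\text{for every }j\in[k].\label{eq:private}
\end{align}
We claim that $y$ is realizable if and only if, for some frame, it is the $y$ part of a vector $Ax$ satisfying~\eqref{eq:shared} and~\eqref{eq:private}.

Suppose $y$ is realizable. Apply Lemma~\ref{lem:normal} to its chains, and take one column for each trading cycle, each skeleton and each inserted circuit. A chain of form (ii) contributes $1$ to $g_s$ and $e+(\lfloor\ell/c_s\rfloor-e)$ to $f_s$, which gives~\eqref{eq:shared}. The chains of form (iii) give~\eqref{eq:private}.

Conversely, suppose $x$ is given. By~\eqref{eq:shared}, the number of circuits selected for a shared slot $s$ equals the sum of the nonnegative numbers $\lfloor\ell/c_s\rfloor-e$ over the skeletons selected for $s$. Hand each skeleton its number of circuits. They can be inserted, because they meet $R_s$ and the skeleton visits all of $R_s$. The resulting length is at most $\ell$ by the condition on the column. For $j\in[k]$, exactly one skeleton is selected, and we insert into it all circuits selected for the slots of $S_j$. Its length is at most $\ell$ by~\eqref{eq:private}. So $y$ is realizable.

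The matrix has $O(\theta)$ rows and entries at most $\theta^{O(1)}$, so it has $\theta^{O(\theta)}$ distinct columns. The count vector of a skeleton or a closed walk determines its length and its vertex set. We can therefore list the columns by dynamic programming over the first vertex, last vertex and count vector of a walk of length $\theta^{O(1)}$. Large coefficients occur only in the polyhedral constraints on $Ax$. Applying Lemma~\ref{lem:ip} to each of the $\theta^{O(\theta)}$ frames gives the stated time. For \KE{}, let $P$ be defined by~\eqref{eq:target}.
\end{proof}

There is little room to improve the exponent. Directed Hamiltonian Cycle on $n$ vertices reduces to \KE{} on $n+1$ vertices: split one vertex into an altruistic source and a non-altruistic sink, and put $\ell_p=t=n$ and $\ell_c=0$. A running time of $2^{O(\theta^{1-\delta})}n^{O(1)}$, for some $\delta>0$, would thus solve that problem in time $2^{O(n^{1-\delta})}$. This would be far beyond the recent subexponential algorithm of~\cite{ELSX26}.

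We next weaken the parameter. A \emph{representation with $r$ attributes} gives every vertex $u$ a set $\mathrm{out}(u)\subseteq[r]$ and every non-altruistic vertex $v$ a set $\mathrm{in}(v)\subseteq[r]$, such that for $u\ne v$ we have $(u,v)\in E$ if and only if $\mathrm{out}(u)\cap\mathrm{in}(v)\ne\emptyset$. For example, take a pool governed by blood groups, except for $p$ highly sensitized recipients who accept arbitrary sets of donors. It needs only $p+4$ attributes, but it can have $2^p$ or more types.

\begin{corollary}\label{cor:attr}
Given a representation with $r\ge2$ attributes, \KE{} can be solved in time $r^{O(r^2)}n^{O(1)}$. In particular, it can be solved in time $\rho^{O(\rho^2)}n^{O(1)}$ if $G$ has at most $\rho$ distinct in-neighborhoods or at most $\rho$ distinct out-neighborhoods.
\end{corollary}

\begin{proof}
Let $H$ have vertex set $\{0,\dots,r\}^2$, roots $(0,b)$, and an arc from $(a,b)$ to $(b,b')$ whenever $b\ne0$. A vertex $v$ of $G$ \emph{can serve as} $(a,b)$ if $b\in\mathrm{out}(v)\cup\{0\}$, and either $v\in\BB$ and $a=0$, or $v\notin\BB$ and $a\in\mathrm{in}(v)$.

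Label each arc of a solution with an attribute that witnesses it, and use $0$ for the missing arcs at the ends of a path. This gives a realizable $y$ and, for each $(a,b)$, a set of $y_{(a,b)}$ vertices that can serve as $(a,b)$, these sets being disjoint. Conversely, a realizable $y$ with such sets gives a solution. For integral $y$, the existence of the sets is a bipartite assignment problem, which is feasible if and only if its linear relaxation is. Apply Theorem~\ref{thm:main}, with $w$ the fractional assignment and with the constraint $\sum_{a\ne0}\sum_by_{(a,b)}\ge t$. For the second statement, use one attribute for each distinct neighborhood.
\end{proof}

We now turn to noisy types. If $X$ is a union of classes, let $G_X$ be obtained from $G$ by adding every missing arc between distinct vertices that goes along a dense pair and has at least one end outside $X$. The following lemma says that these arcs do not help when the classes outside $X$ are large. Its proof uses random placement and matchings, as in proofs of the blow-up lemma~\cite{KSS97}, followed by swaps in the manner of Sauer and Spencer~\cite{SS78}. The class sizes may be arbitrarily unbalanced.

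\begin{lemma}\label{lem:embed}
For every $0\le\eps<1/4$ there is a constant $c_\eps$ with the following property. Let $G$ have an $\eps$-noisy partition into $\kappa$ classes, and let $X$ be a union of classes such that every other class has at least $c_\eps(\kappa^8+|X|)$ vertices. Then for all $\ell_p$ and $\ell_c$, the maximum number of non-altruistic vertices covered by a solution is the same in $G$ and in $G_X$.
\end{lemma}

\begin{proof}
Put $\gamma=1/4-\eps$. Let $S$ be a solution in $G_X$, viewed as a spanning subgraph with all in-degrees and out-degrees at most one. We call its vertices \emph{positions}. A \emph{placement} is a permutation $\pi$ of $V$ that fixes each vertex of $X$ and maps each class to itself. An arc $(p,q)$ of $S$ is \emph{broken} if $(\pi(p),\pi(q))\notin E$. Arcs inside $X$ are never broken. It suffices to find a placement with no broken arc.

\medskip\noindent\textbf{Groups.}
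Color $S-X$ properly with colors $1,2,3$. The \emph{view of radius $r$} of a position outside $X$ lists the class and color of the positions reached from it by $-r,\dots,r$ steps along $S-X$, with a blank where no such position exists. Two positions are in the same \emph{group} if they have the same color $i$ and the same view of radius $4-i$. There are at most $\Gamma=3(3\kappa+1)^7$ groups, and each lies in one class.

Let $m$ be a number fixed below. A \emph{target} is a class outside $X$, or a group with at least $m$ positions. For a class $Q$, let $P^-(Q)$ be the set of predecessors of its positions in $S-X$. For a group $Q$, let $P^-(Q)$ consist only of those predecessors whose color is lower than that of $Q$. Define $P^+(Q)$ in the same way using successors. If a set is both a class and a group, we treat it as two targets.

We have $|P^\pm(Q)|\le|Q|$, and each $P^\pm(Q)$ is a union of groups. For a class $Q$ this holds because all views have radius at least one. For a group $Q$ it holds because the view of a position determines the view, of smaller radius, of each neighbor of higher color.

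\medskip\noindent\textbf{A random placement.}
We claim that some placement satisfies the following for every target $Q$.
\begin{quote}
$(*)$ Among the ordered pairs in $\pi(P^-(Q))\times\pi(Q)$ that are not arcs of $G$, at most $|Q|/4$ have any given first entry, and at most $|Q|/4$ have any given second entry. The same holds for $\pi(Q)\times\pi(P^+(Q))$.
\end{quote}
Choose $\pi$ uniformly at random. Property $(*)$ consists of at most $4|Q|$ conditions. Each concerns a fixed position $z$ and a fixed set $Z$ of at most $|Q|$ positions. It bounds the number of non-neighbors of $\pi(z)$ in $\pi(Z)$, in one direction, and all pairs of classes involved are dense in that direction.

Condition on $\pi(z)$. The positions of $Z\setminus\{z\}$ are filled by sampling without replacement, independently in each class, from populations in which at most an $\eps$ fraction are non-neighbors. This is true in the class of $z$ as well, since $\pi(z)$ is its own non-neighbor. The position $z$ contributes at most one more. Hoeffding's bound on the moment generating function holds for sampling without replacement~\cite{Hoe63}. So if $\gamma|Q|\ge2$, the condition fails with probability at most
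\[
\exp\bigl(-2(\gamma|Q|-1)^2/|Q|\bigr)\le\exp(-\gamma^2|Q|/2).
\]
Choose $m=O_\eps(\log(2\kappa))$ with $\gamma m\ge2$ and $4u\exp(-\gamma^2u/2)<1/(\Gamma+\kappa)$ for all $u\ge m$. If $c_\eps$ is large enough, all targets have at least $m$ positions, and a union bound proves the claim. Since the sets in $(*)$ are unions of groups, $(*)$ survives any rearrangement of vertices within groups.

\medskip\noindent\textbf{Matchings.}
Process the target groups of color $2$, and then those of color $3$. For such a group $Q$, join a position $q\in Q$ to a vertex $v\in\pi(Q)$ if placing $v$ at $q$ would break no arc between $q$ and a neighbor of lower color. By $(*)$, this bipartite graph has minimum degree at least $|Q|/2$, so it has a perfect matching by Hall's theorem. Rearrange $\pi(Q)$ accordingly.

Afterwards, each broken arc has one end in $X$, or has its end of higher color in a group with fewer than $m$ positions. So at most $\beta=2|X|+2m\Gamma$ arcs are broken.

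\medskip\noindent\textbf{Swaps.}
We remove the broken arcs by at most $\beta$ swaps. Let $U$ be a class outside $X$. A vertex $v\in U$ \emph{suits} a position $q\in U$ if $G$ has an arc to $v$ from the vertex currently at the predecessor of $q$ in $S$, and an arc from $v$ to the vertex currently at the successor of $q$, whenever these positions exist.

By density, every position of $U$ is always suited by all but $2\eps|U|$ vertices of $U$. By $(*)$ for the target $U$, before the swaps every vertex of $U$ suits all but $|U|/2+2|X|$ positions of $U$. A swap changes the neighboring vertices of at most four positions, so this bound grows by at most $4\beta$ in total.

Take a broken arc and an end $q\notin X$ of it, and let $U$ be the class of $q$. We look for a position $q'\in U$, different from $q$ and its neighbors in $S$, such that $\pi(q')$ suits $q$ and $\pi(q)$ suits $q'$. The number of excluded positions is at most
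\[
3+2\eps|U|+|U|/2+2|X|+4\beta=(1-2\gamma)|U|+3+10|X|+8m\Gamma .
\]
As $m\Gamma=O_\eps(\kappa^8)$, this is less than $|U|$ when $c_\eps$ is large enough. Swap the vertices at $q$ and $q'$. Now no arc at $q$ or $q'$ is broken, and all other arcs are unaffected. The number of broken arcs has decreased, as required.
\end{proof}

\begin{theorem}\label{thm:noisy}
Fix $0\le\eps<1/4$. Given an $\eps$-noisy partition into $\kappa$ classes, \KE{} can be decided in time $2^{2^{O(\kappa)}}n^{O(1)}$. If every class has at least $c_\eps\kappa^8$ vertices, then $G$ has the same optimum as the graph $G_\emptyset$ in which all dense pairs are complete, and the time is $\kappa^{O(\kappa)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Start with $X=\emptyset$. While some class outside $X$ has fewer than $c_\eps(\kappa^8+|X|)$ vertices, add it to $X$. Each addition multiplies $\kappa^8+|X|$ by at most $1+c_\eps$, so finally $|X|\le(1+c_\eps)^\kappa\kappa^8$. By Lemma~\ref{lem:embed}, we may replace $G$ by $G_X$. This graph is described by a type instance with one type for each vertex of $X$ and one type, possibly with a loop, for each other class. Apply Theorem~\ref{thm:main} with $\theta\le|X|+\kappa$. Under the assumption on the class sizes, $X$ stays empty.
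\end{proof}

\subsection{Para-NP-Hardness Result}

We now show that the constant $1/4$ in Theorem~\ref{thm:noisy} cannot be increased unless $\mathsf P=\NP$. A two-way exchange needs arcs in both directions, so losing a quarter of the arcs in each direction can remove half of the partners of a vertex. This creates a tight Hall condition, behind which we place a hard instance. Hiding an instance behind an extremal obstruction is a familiar idea from dense packing problems~\cite{KO06}.

We reduce from the problem of partitioning a tripartite graph $J$, with given parts $J_1,J_2,J_3$ of equal size $s$, into triangles. It is \NP-complete: the reduction to Partition into Triangles in~\cite{GJ79} produces such a graph when it is applied to an instance of 3-Dimensional Matching.

\begin{theorem}\label{thm:hard}
For every fixed $\eps>1/4$, \KE{} is \NP-complete on graphs given with an $\eps$-noisy partition into nine classes, even when $\ell_c=3$ and there are no altruistic vertices.
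\end{theorem}

\begin{proof}
Membership in \NP{} is clear. Choose an even number $N=O_\eps(s)$ with $N>0$ and $s/(2N+4s)\le\eps-1/4$. For each $i\in[3]$, create three classes:
\begin{itemize}
\item $A_i=A_i'\cup A_i''$, with $|A_i'|=N+4s$ and $|A_i''|=N$;
\item $B_i=B_i'\cup B_i''$, with $|B_i'|=|B_i''|=N$;
\item $C_i$, consisting of $J_i$ and $4s$ new vertices.
\end{itemize}
Add all arcs from $C_i$ to $C_{i+1}$, with indices modulo $3$, except those that join non-adjacent vertices of $J$. Add arcs in both directions between $A_i$ and $B_i\cup C_i$, except between $A_i'$ and $U_i=B_i'\cup J_i$. For these two sets, split $A_i'$ into equal halves $A_i^0,A_i^1$, and split $U_i$ into sets $U_i^0,U_i^1$ that each contain half of $B_i'$. For $b\in\{0,1\}$, add all arcs from $A_i^b$ to $U_i^b$ and from $U_i^b$ to $A_i^{1-b}$. Thus no $2$-cycle joins $A_i'$ to $U_i$. Put $\ell_c=3$, $\ell_p=0$ and $t=|V|$.

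In each direction, a vertex of $U_i$ misses the fraction
\[
\frac{(N+4s)/2}{2N+4s}=\frac14+\frac{s}{2N+4s}\le\eps
\]
of $A_i$, and a vertex of $A_i'$ misses a quarter of $B_i$ and at most a fifth of $C_i$. Along the pair $(C_i,C_{i+1})$, each vertex misses at most a fifth of the other class. So the partition is $\eps$-noisy. Every cycle of length at most three is a $2$-cycle between some $A_i$ and $B_i\cup C_i$, or a triangle through $C_1,C_2,C_3$.

Suppose $J$ has a partition into triangles. Use these triangles. With $2$-cycles, pair $A_i''$ with $B_i'$, and pair $A_i'$ with $B_i''\cup(C_i\setminus J_i)$. This covers every vertex.

Conversely, suppose a solution covers every vertex. The vertices of $B_i'$ can be paired only with $A_i''$, so they use all of $A_i''$. The $N+4s$ vertices of $A_i'$ can be paired only with the $N+4s$ vertices of $B_i''\cup(C_i\setminus J_i)$, so they use all of those. Exactly the vertices of $J$ remain. They are covered by triangles among themselves, and these are triangles of $J$.
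\end{proof}

\subsection{Kernelization Results}

A type instance is small except for its multiplicities. By a standard argument, Theorem~\ref{thm:main} takes care of these: if they have many digits, then the algorithm already runs in polynomial time. Kernels for high-multiplicity scheduling problems have been obtained by other means in~\cite{KK20}.

\begin{theorem}\label{thm:kernel}
\KE{} parameterized by $\theta$ admits a compression to $O(\theta^2\log\theta)$ bits and a polynomial kernel. For every $\delta>0$, it has no compression to $O(\theta^{2-\delta})$ bits unless \caveat.
\end{theorem}

\begin{proof}
If $n\ge\theta^\theta$, Theorem~\ref{thm:main} solves the instance in polynomial time, and we output a trivial equivalent instance. Otherwise $\log n<\theta\log\theta$, and we output the type instance, which has $O(\theta^2+\theta\log n)=O(\theta^2\log\theta)$ bits.

Deciding type instances is in \NP. Indeed, by Lemma~\ref{lem:pigeon}(b), a \textsc{yes} instance has a frame and a feasible vector $x$, as in the proof of Theorem~\ref{thm:main}, with $O(\theta\log\theta)$ nonzero entries. Each entry is at most $\sum_in_i$, because every column has a nonzero, nonnegative $y$ part. Each column used is certified by a walk of length $\theta^{O(1)}$. Since \KE{} is \NP-hard, a polynomial time reduction turns the compressed instance into an equivalent \KE{} instance of size $\theta^{O(1)}$. This is the kernel.

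Jansen and Pieterse~\cite{JP17} proved that Directed Hamiltonian Cycle on $n$ vertices has no compression to $O(n^{2-\delta})$ bits unless \caveat. The reduction described after Theorem~\ref{thm:main} gives $\theta\le n+1$, and the lower bound follows.
\end{proof}

\section{Conclusion and Open Questions}

For arbitrary length bounds, a pool with $\theta$ types can be solved in time $\theta^{O(\theta)}n^{O(1)}$ and compressed to $O(\theta^2\log\theta)$ bits. With a given partition into noisy types, the problem is fixed parameter tractable for each fixed failure rate below one quarter, and \NP-complete with nine classes for each fixed rate above it.

Several questions remain. Can the dependence on $\theta$ be reduced to $2^{O(\theta)}$? What happens at $\eps=1/4$? For $\eps<1/4$, our bound is doubly exponential when classes may be small, and we do not know whether this is necessary, or whether the partition can be dispensed with as part of the input. Finally, our kernel passes through a generic reduction, and it would be useful to have explicit reduction rules with a small exponent.

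\appendix
\section{A Direct Proof of a Weaker Form of Lemma~\ref{lem:ip}}\label{app}

Let $h=h(d,\Delta)$. We prove Lemma~\ref{lem:ip} with $h^{O(h)}$ in place of $(d\Delta)^{O(d)}$. In Theorem~\ref{thm:main}, this gives $2^{O(\theta\log^2\theta)}$. We use only the fact that a mixed-integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a polynomial in its length~\cite{Len83,Kan87}.

Let $Q$ be the projection of $P$ onto its first $d$ coordinates, and discard the zero columns of $A$. If there is a solution, then by Lemma~\ref{lem:pigeon}(b) there is one with fewer than $h$ nonzero entries. Dividing with remainder, write it as $r+h^2x^\circ$, where $r$ and $x^\circ$ are nonnegative integer vectors and $\|r\|_1\le h^3$. There are at most $(2h^3\Delta+1)^d=2^{O(h)}$ possible vectors $o=Ar$. We list them by dynamic programming, each with a witness $r$, and do the following for each.

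Maintain a set $J$ of columns, initially all of them. If $J$ is empty, test whether $o\in Q$, accept if so, and otherwise go to the next $o$. If $J$ is not empty, greedily choose an inclusion-maximal set $B\subseteq J$ that has no relation with coefficients in $\{-1,0,1\}$. Then $1\le|B|<h$ by Lemma~\ref{lem:pigeon}(a). By maximality, $A_J=A_BT$ for a matrix $T$ with entries in $\{-1,0,1\}$ whose columns indexed by $B$ form the identity. Both $B$ and $T$ are found in time $3^h$ times a polynomial. For each $b\in B$, solve
\[
\xi\in\RR_{\ge0}^J,\qquad T\xi\in\ZZ^B,\qquad o+h^2A_J\xi\in Q,\qquad\xi_b\ge1 .
\]
This program has $|B|$ integer variables. If it is infeasible for some $b$, delete $b$ from $J$ and repeat. For the correct $o$, no column in the support of $x^\circ$ is ever deleted, since $x^\circ$ is feasible for its program. So for that $o$, either $J$ becomes empty and $o\in Q$, or at some point all $|B|$ programs are feasible.

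We accept whenever all $|B|$ programs are feasible, and it remains to show that a solution then exists. List $h$ solutions of these programs, with repetitions, including one for each $b\in B$. Let $\eta$ be $h$ times their sum. Then $o+A_J\eta\in Q$ by convexity, $T\eta$ is integral, and $\eta_b\ge h$ for all $b\in B$. By Carath\'eodory's theorem for cones, there is $\zeta\ge0$ with at most $|B|$ nonzero entries and $T\zeta=T\eta-h\mathbf 1$. The vector $z=T(\zeta-\lfloor\zeta\rfloor)$ is integral and satisfies $\|z\|_\infty<h$. Obtain $x$ from $\lfloor\zeta\rfloor$ by adding $h+z_b$ to coordinate $b$ for each $b\in B$. Then $x$ is a nonnegative integer vector with $Tx=T\eta$. Hence $A(r+x)=o+A_J\eta\in Q$.\qed

\begin{thebibliography}{KKLMO19}

\bibitem[ABS07]{ABS07} D.~J. Abraham, A.~Blum, and T.~Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. In \emph{Proc. EC}, pages 295--304, 2007.

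\bibitem[AR14]{AR14} I.~Ashlagi and A.~E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. \emph{Theoretical Economics}, 9(3), 2014.

\bibitem[BBDS25]{BBDS25} A.~Banik, S.~Bhore, P.~Dey, and A.~Sahu. Kidney exchange: faster parameterized algorithms and tighter lower bounds. arXiv:2512.24037.

\bibitem[DKPS17]{DKPS17} J.~P. Dickerson, A.~M. Kazachkov, A.~D. Procaccia, and T.~Sandholm. Small representations of big kidney exchange graphs. In \emph{Proc. AAAI}, 2017.

\bibitem[DLRV23]{DLRV23} D.~Dadush, A.~L\'eonard, L.~Rohwedder, and J.~Verschae. Optimizing low dimensional functions over the integers. In \emph{Proc. IPCO}, 2023. arXiv:2303.02474.

\bibitem[DRW26]{DRW26} A.~Dhar, T.~Randolph, and K.~W\k{e}grzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311.

\bibitem[ELSX26]{ELSX26} Ajaykrishnan E~S, D.~Lokshtanov, S.~Saurabh, and J.~Xue. After ETH: directed Hamiltonicity in subexponential time. arXiv:2612.06420.

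\bibitem[ES06]{ES06} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters}, 34(5), 2006.

\bibitem[EW20]{EW20} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Transactions on Algorithms}, 16(1), 2020.

\bibitem[GJ79]{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[HLSS24]{HLSS24} \'U.~H\'ebert-Johnson, D.~Lokshtanov, C.~Sonar, and V.~Surianarayanan. Parameterized complexity of kidney exchange revisited. In \emph{Proc. IJCAI}, pages 76--84, 2024.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[JKV20]{JKV20} K.~Jansen, K.-M. Klein, and J.~Verschae. Closing the gap for makespan scheduling via sparsification techniques. \emph{Mathematics of Operations Research}, 45(4), 2020.

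\bibitem[JOS26]{JOS26} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. Canonical truncation for mixed-integer and combinatorial $n$-fold optimization. arXiv:2611.16820.

\bibitem[JP17]{JP17} B.~M.~P. Jansen and A.~Pieterse. Sparsification upper and lower bounds for graph problems and not-all-equal SAT. \emph{Algorithmica}, 79(1), 2017.

\bibitem[Kan87]{Kan87} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Mathematics of Operations Research}, 12(3), 1987.

\bibitem[KK20]{KK20} D.~Knop and M.~Kouteck\'y. Scheduling kernels via configuration LP. arXiv:2003.02187.

\bibitem[KKLMO19]{KKLMO19} D.~Knop, M.~Kouteck\'y, A.~Levin, M.~Mnich, and S.~Onn. Multitype integer monoid optimization and applications. arXiv:1909.07326.

\bibitem[KO06]{KO06} D.~K\"uhn and D.~Osthus. Critical chromatic number and the complexity of perfect packings in graphs. In \emph{Proc. SODA}, 2006.

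\bibitem[KSS97]{KSS97} J.~Koml\'os, G.~N. S\'ark\"ozy, and E.~Szemer\'edi. Blow-up lemma. \emph{Combinatorica}, 17(1), 1997.

\bibitem[Len83]{Len83} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8(4), 1983.

\bibitem[MD22]{MD22} A.~Maiti and P.~Dey. Parameterized algorithms for kidney exchange. In \emph{Proc. IJCAI}, pages 405--411, 2022. arXiv:2112.10250.

\bibitem[RS\"U07]{RSU07} A.~E. Roth, T.~S\"onmez, and M.~U. \"Unver. Efficient kidney exchange: coincidence of wants in markets with compatibility-based preferences. \emph{American Economic Review}, 97(3), 2007.

\bibitem[SS78]{SS78} N.~Sauer and J.~Spencer. Edge disjoint placement of graphs. \emph{Journal of Combinatorial Theory, Series B}, 25(3), 1978.

\bibitem[TX26]{TX26} K.~Tian and M.~Xiao. A faster deterministic algorithm for kidney exchange via representative set. arXiv:2603.18471.

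\bibitem[XW18]{XW18} M.~Xiao and X.~Wang. Exact algorithms and complexity of kidney exchange. In \emph{Proc. IJCAI}, pages 555--561, 2018.

\end{thebibliography}
\end{document}
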